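# A sharp limit on improving confidence bounds for the Jarzynski estimator

Claude

*Autonomous unpublished manuscript*

Limits on the force and speed of an instrument bound the work done in a pulling experiment, and this yields rigorous confidence intervals for the free energy difference. The number of pulls that these intervals need can be exponential in the range of the work. We determine when this cost can be removed by recording the work throughout each pull and knowing a bound on the relaxation time (the inverse spectral gap). We consider repeated forward pulls with a fixed protocol, in the worst case over hidden Markov jump processes obeying detailed balance. The answer depends on the product of the maximum force, the maximum speed, and the relaxation time. When it is below $2k_BT$, polynomially many pulls suffice. When it equals $2k_BT$, they do not. When it exceeds $2k_BT$, the known empirical Bernstein interval, which uses neither the record nor the relaxation time, has the optimal worst-case width for long pulls, up to a constant factor.

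## I. INTRODUCTION

Pulling experiments give access to the equilibrium properties of small systems through the Jarzynski equality [1],

$$e^{-\beta\Delta F}=\langle e^{-\beta W}\rangle, \tag{1}$$

where $W$ is the work, $\Delta F$ is the free energy difference, and $\beta=1/k_BT$. Rajaganapathy, Hua, and Salapaka [2] obtained finite-sample confidence bounds on $\Delta F$ for every work distribution with a known range. They note that the instrument supplies such a range. If its force, speed, and running time are at most $\mathcal F_m$, $v_m$, and $\tau_m$, then $\beta W$ lies in an interval of length

$$\tau:=2\beta v_m\mathcal F_m\tau_m .$$

Their bounds can need on the order of $e^\tau$ pulls, and they propose sharpening them as future work.

A pulling experiment provides more than the total work. It records the work as a function of time, and a bound $t_{\rm rel}$ on the relaxation time may be available. When a pull lasts many relaxation times, one might expect these two facts to remove the exponential cost. We show that this is true precisely when

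$$v_m\mathcal F_m\,t_{\rm rel}<2k_BT. \tag{2}$$

The cost of averaging $e^{-\beta W}$ is analyzed in [3–5], and the sample complexity of estimating a partition function from importance weights in [6]. These analyses do not exploit relaxation within a pull. The guarantees in [7] allow the driving to be slowed as needed. The spectral-gap confidence intervals in [8] concern mean currents of time-homogeneous dynamics.

Two earlier works are closest to ours. Hu and Wager [9] truncate importance weights to a recent window in partially observed decision processes. Assuming contraction in total variation, they obtain minimax polynomial rates for every mixing time, so no threshold appears. Eberle and Marinelli [10] prove $L^p$ estimates for driven reversible dynamics from Poincaré inequalities. Under our assumptions, their $L^2$ decay estimate applies when the product in Eq. (2) is below $k_BT$. We borrow the window from [9] and the moment computation from [10]. It is also known that time dependence can slow the mixing of birth-and-death chains [11]. To our knowledge, the point at which a spectral gap ceases to help free energy estimation has not been identified.

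For the jump processes of Sec. II, we prove the following. (1) If Eq. (2) holds, an estimator with data-dependent windows attains accuracy $\epsilon k_BT$ from a number of pulls polynomial in $\tau/\epsilon$. (2) At equality, accuracy $k_BT$ requires $e^{c\tau^{1/4}}$ pulls for large $\tau$. (3) Beyond equality, any fixed accuracy requires on the order of $e^\tau$ pulls. The exponential rate thus jumps from zero to the value it has when nothing is known about relaxation.

Section II defines the model. Section III constructs the lower bounds, and Sec. IV the estimator. The results are combined in Sec. V and discussed in Sec. VI.

## II. THE MEASUREMENT MODEL

The power delivered by the instrument lies in $[-v_m\mathcal F_m,v_m\mathcal F_m]$. We add $v_m\mathcal F_mt$ to the Hamiltonian, which shifts $W$ and $\Delta F$ by the same known amount. We measure energy in units of $k_BT$ and time in units of $(2\beta v_m\mathcal F_m)^{-1}$. The power then lies in $[0,1]$, a pull has duration $\tau$, and the relaxation rate is at least

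$$\gamma:=(2\beta v_m\mathcal F_m t_{\rm rel})^{-1}.$$

Equation (2) becomes $\gamma>1/4$. We write $\pi(\phi)$ for $\int\phi\,d\pi$.

*Assumption 1.* The following hold for $0\le t\le\tau$, on an arbitrary measurable state space.

(a) The Hamiltonian is $H_t=H_0+\int_0^tV_s\,ds$, with $0\le V_s\le1$. Its canonical distribution is $\pi_t$ and its free energy is $F_t$, with $F_0=0$.

(b) The state $X_t$ is a Markov jump process with $X_0\sim\pi_0$. Its jump kernel $J_t$ has bounded total rate, and $\pi_t(dx)J_t(x,dx')$ is symmetric.

(c) Its generator $L_t$ has spectral gap at least $\gamma$. That is, for bounded $\phi$,

$$\mathcal E_t(\phi):=-\pi_t(\phi L_t\phi)\ge\gamma\operatorname{Var}_{\pi_t}(\phi).$$

*Note.* Neither the number of states nor the bound on the jump rates enters our results. Any $H_t$ in (a) arises from a constant-speed ramp within the instrument limits. Taking $\gamma=0$ removes (c).

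The state is hidden. Each pull reveals the *trace* $\{W_t\}_0^\tau$, where $W_t=\int_0^tV_s(X_s)\,ds$, and the target is $\Delta F=F_\tau$. Let $N^*=N^*(\gamma,\tau,\epsilon,\delta)$ be the least number of independent traces from which some estimator achieves

$$P(|\Delta\hat F-\Delta F|\le\epsilon)\ge1-\delta$$

for every system satisfying Assumption 1. Equivalently, $N^*$ traces give a confidence interval with guaranteed half-width $\epsilon$. Throughout, $0<\delta\le1/8$. The positive constants $c,C$ depend only on $\gamma$ and may change between occurrences.

Our benchmark is Lemma 1 of [2]. Let $\bar Y$ and $\bar\sigma^2$ be the empirical mean and variance of $N$ samples of $e^{-W_\tau}$, and put $\ell=\ln(3/\delta)/N$. That lemma states that, with probability at least $1-\delta$,

$$|e^{-\Delta F}-\bar Y|\le\Psi:=\bar\sigma\sqrt{2\ell}+3(1-e^{-\tau})\ell .$$

We intersect the resulting interval with the trivial bound $\Delta F\le\tau$ and call it the Bernstein interval.

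*Lemma 1.* The half-width of the Bernstein interval is at most $\ln(1+4\sqrt{e^\tau\ell})$.

*Proof.* Since $\bar\sigma^2\le\bar Y$, we have $\Psi\le\sqrt{2\bar Y\ell}+3\ell\le\bar Y/2+4\ell$. Let $x=\max(\bar Y-\Psi,e^{-\tau})$. Then $\bar Y\le x+\Psi$ gives $\bar Y\le2x+8\ell$, and hence $\Psi\le2\sqrt{x\ell}+7\ell$. Therefore

$$(\bar Y+\Psi)/x\le1+2\Psi/x\le(1+4\sqrt{\ell/x})^2 .$$

Take logarithms and use $x\ge e^{-\tau}$. ■

With instrument limits, the bounds of [2] incur an exponential cost for every $\gamma$. For example, if $V\equiv1$ and $\tau\ge1$, then $\Delta F=\tau$, while the lower endpoints in Lemmas 1 and 2 of [2] are both at most $\ln N$.

## III. LOWER BOUNDS

### A. Via two similar experiments

We use the following classical inequality [12].

*Theorem 1: Le Cam inequality.* The two error probabilities of any test between $P^{\otimes N}$ and $Q^{\otimes N}$ sum to at least $\frac12\big(\int\sqrt{dP\,dQ}\big)^{2N}$.

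*Lemma 2.* Let $P_0,P_1$ have total variation distance at most $p\le1/2$. Put $P_\alpha=(1-\alpha)P_0+\alpha P_1$, and let $0<x\le1$. Suppose that $P_{(1\pm x)/2}$ are the trace laws of two systems that satisfy Assumption 1 and whose values of $\Delta F$ differ by more than $2\epsilon$. Then

$$N^*\ge\frac{\ln(1/\delta)}{12px^2}.$$

*Proof.* Write $P_i=(1-p)Q+pQ_i$ for probability measures $Q,Q_0,Q_1$. The integral in Theorem 1 is at least its value for the mixture weights, which is

$$1-p+p\sqrt{1-x^2}\ge1-px^2\ge e^{-2px^2}.$$

An estimator of accuracy $\epsilon$ gives a test with total error at most $2\delta$. Thus $4Npx^2\ge\ln(1/4\delta)\ge\frac13\ln(1/\delta)$. ■

### B. Via an irreversible chain

Traces are easier to design without imposing detailed balance. The next lemma restores it without changing the trace.

Let $Y_t$ be a Markov chain on a countable set, with bounded rates $G_t$. We allow a deterministic move at one fixed time. Given a power $0\le v_t(x)\le1$, define the weights

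$$\mu_t(x)=\big\langle e^{-\int_0^tv_s(Y_s)ds}\,\mathbb I_{Y_t=x}\big\rangle,$$

and write $|\mu_t|$ for their sum.

*Lemma 3.* Suppose there are symmetric fluxes $0\le j_t(x,x')\le\mu_t(x)G_t(x,x')$, for $x\ne x'$, such that every bounded $\phi$ satisfies

$$\tfrac12\sum_{x\neq x'}j_t(x,x')[\phi(x)-\phi(x')]^2\ge\gamma\min_b\sum_x\mu_t(x)[\phi(x)-b]^2 . \tag{3}$$

Then some system satisfying Assumption 1 has the trace law of $\int_0^tv_s(Y_s)ds$, and has $e^{-\Delta F}=|\mu_\tau|$.

*Proof.* Let $S_t$ be the generator with rates $j_t(x,x')/\mu_t(x)$, taken to be zero where $\mu_t(x)=0$. Then $R_t=G_t-S_t$ is a generator, and $\mu_tS_t=0$. Hence

$$\dot\mu=\mu(G-v)=\mu(R-v).$$

By uniqueness, $\mu_t$ also gives the weights of the $R$-chain with the same initial law and deterministic move.

Take as states the whole paths $\xi$ of the $R$-chain. Let $\pi_0$ be their law, and set $V_t(\xi)=v_t(\xi_t)$. Then $e^{-F_t}=|\mu_t|$ and $\pi_t(\xi_t=x)=\mu_t(x)/|\mu_t|$. With $\pi_t^x=\pi_t(\cdot\mid\xi_t=x)$, define

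$$J_t(\xi,\cdot)=\sum_{x'\ne\xi_t}S_t(\xi_t,x')\,\pi_t^{x'}+\gamma\,\pi_t^{\xi_t}.$$

Detailed balance follows from the symmetry of $j_t$. By Jensen's inequality and Eq. (3), the first term contributes at least $\gamma\operatorname{Var}(\pi_t(\phi\mid\xi_t))$ to $\mathcal E_t(\phi)$. The second contributes $\gamma\,\pi_t(\operatorname{Var}(\phi\mid\xi_t))$. These add to $\gamma\operatorname{Var}_{\pi_t}(\phi)$.

It remains to identify the law of $X_t(t)$, the current path evaluated at the current time. The density $d\pi_t/d\pi_0$ depends only on the path up to time $t$. Under $\pi_t^x$, the rest of the path is therefore an $R$-chain started at $x$. So $X_t(t)$ runs as an $R$-chain, interrupted by jumps at rates $S_t$ and by restarts in place. Its generator is $R_t+S_t=G_t$. ■

### C. The twin ladders

Our chain has a hub and two ladders $i=1,2$, each with rungs $n\ge1$. Fix $k>0$ and $0<y<z<1$. On either ladder, the chain steps down at rate $k$ and up at rate $k_+=kyz$. A step down from rung 1 leads to the hub. From the hub, it enters rung 1 of each ladder at rate $g_t$. The power is 1 at the hub and 0 on the ladders. These rules hold until a time $\tau_1$, after which the ladders are treated differently.

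Let the initial law be $m_0/|m_0|$, and put $m_t=|m_0|e^t\mu_t$. Write $M_t$ for the hub weight, and define the auxiliary value $m_t(i,0):=g_tM_t/k_+$. Then

$$\begin{aligned}\dot m(i,n)&=k_+m(i,n-1)+k\,m(i,n+1)+(1-k-k_+)\,m(i,n),\\ \dot M&=\textstyle\sum_i[k\,m(i,1)-k_+m(i,0)].\end{aligned}\tag{4}$$

The off-diagonal coefficients are nonnegative, so this evolution preserves order. Under the first equation, a profile $x^n$ grows at rate

$$\varrho(x)=1-k-k_++kx+k_+/x .$$

This function is strictly convex, and

$$\varrho(y)=\varrho(z)=1-k(1-y)(1-z)=:\rho .$$

A steep and a shallow profile thus grow at the same rate, as in the linear theory of propagating fronts [13]. We need two further facts.

*The gap.* Suppose $m(i,n+1)\le x\,m(i,n)$ for $n\ge1$, with $x<1$. Give the edge below $(i,n)$ the flux $d\,m(i,n)$. Then Eq. (3), with $m$ in place of $\mu$, holds with constant

$$d(1-\sqrt x)^2. \tag{5}$$

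To see this, subtract a constant so that $\phi$ vanishes at the hub, and let $\phi^\downarrow$ be its value one step down. In $\ell^2(m)$ on the ladders, $\|\phi^\downarrow\|\le\sqrt x\|\phi\|$. Hence $\|\phi-\phi^\downarrow\|\ge(1-\sqrt x)\|\phi\|$.

*The mirror coupling.* Suppose two initial laws differ by exchanging the ladders. Run the two chains as mirror images until they reach the hub, and identically afterward. Their traces agree if the hub is reached before $\tau_1$. A path that avoids the hub does no work, so its probability equals its weight. The distance between the trace laws is therefore at most

$$p=\frac{e^{-\tau_1}}{|m_0|}\sum_{i,\,n\ge1}m_{\tau_1-}(i,n). \tag{6}$$

### D. Fast driving

*Lemma 4.* If $0\le\gamma<1/4$, $\epsilon>0$, and $\tau\ge C(1+\epsilon)$, then

$$N^*\ge c\,\epsilon^{-2}e^{\tau-C\epsilon}\ln(1/\delta).$$

*Proof.* Choose $\rho\in(0,1)$ and $y<z<1$ so that $k=(1-\rho)/[(1-y)(1-z)]$ satisfies

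$$ky(1-\sqrt z)^2\ge\gamma. \tag{7}$$

This is possible because the left side tends to $(1-\rho)/4$ as $y\uparrow z$ and then $z\uparrow1$.

*Before $\tau_1$.* For $\alpha\in[0,1]$, put $\alpha_1=1-\alpha$, $\alpha_2=\alpha$, and $\kappa_t=e^{-\rho(\tau_1-t)}$. Define

$$m_t^\alpha(i,n)=\kappa_t[(1-\alpha_i)y^n+\alpha_iz^n],$$

$$M_t=M_0+k(y+z-2yz)\int_0^t\kappa_s\,ds,\qquad M_0=\frac{kz(1-y)}{\rho}.$$

These solve Eq. (4) with $g_t=k_+\kappa_t/M_t$. Neither the rates nor $|m_0^\alpha|$ depend on $\alpha$, and $M_0\le M_t\le C$.

*After $\tau_1$.* At time $\tau_1$, move every state of ladder 1 to the hub and close that ladder. Set the entry rate of ladder 2 to $g=k_+/M_0$. Write $m(n)=m(2,n)$, so that $m(0)=M/M_0$. The first line of Eq. (4) still holds for $n\ge1$, and

$$\dot m(0)=[k\,m(1)-k_+m(0)]/M_0 .$$

At $\tau_1$ we have $1\le m(0)\le C$, and $m(n)=(1-\alpha)y^n+\alpha z^n$ for $n\ge1$.

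*The gap.* We claim that $m(i,n+1)\le z\,m(i,n)$ for all $n\ge0$ and all times. Before $\tau_1$ this is explicit. Afterward, $\Delta(n)=z\,m(n)-m(n+1)$ starts nonnegative and obeys the first line of Eq. (4) for $n\ge1$. The identities $\varrho(z)=\rho=(kz-k_+)/M_0$ give

$$\dot\Delta(0)=k\Delta(1)-(g+k_+/z)\Delta(0).$$

Thus $\Delta$ stays nonnegative, proving the claim.

Take $d=ky=k_+/z$. The fluxes are at most the downward flows because $d\le k$. They are at most the upward flows by the claim. Equations (5) and (7) and Lemma 3 now give a system satisfying Assumption 1 for each $\alpha$.

*The free energies.* By linearity, the trace law is $P_\alpha=(1-\alpha)P_0+\alpha P_1$, and

$$\Delta F_\alpha=\text{const}-\ln[(1-\alpha)Z_0+\alpha Z_1],\qquad Z_\alpha:=|m_\tau^\alpha|.$$

After $\tau_1$, the function $e^{\rho(t-\tau_1)}z^n$ is a solution that starts below $m^1$. Fix $w\in(y,z)$ and put

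$$\rho'=\max\{\varrho(w),(kw-k_+)/M_0\}<\rho .$$

Then $Ce^{\rho'(t-\tau_1)}w^n$ is a supersolution that starts above $m^0$. Hence $Z_1/Z_0\ge c\,e^{(\rho-\rho')(\tau-\tau_1)}$. Choose $\tau-\tau_1=C(1+\epsilon)$ so that $Z_1/Z_0\ge3e^{2\epsilon}$.

Let $x=\min(1,2\epsilon)$ and $\theta=(Z_1-Z_0)/(Z_1+Z_0)>1/2$. The free energies at $\alpha=(1\pm x)/2$ differ by

$$\ln\frac{1+x\theta}{1-x\theta}.$$

This exceeds $2\epsilon$, since it is at least $2x\theta$ and equals $\ln(Z_1/Z_0)$ when $x=1$.

The initial laws for $\alpha=0$ and $\alpha=1$ are mirror images, so Eq. (6) gives $p\le Ce^{-\tau_1}$. This is at most $1/2$ if the constant in the hypothesis is large enough. Lemma 2 completes the proof. ■

### E. Critical driving

*Lemma 5.* If $\gamma=1/4$, $\epsilon\le1$, and $\tau\ge C$, then $N^*\ge e^{c\tau^{1/4}}$.

*Proof.* We first construct, for every large duration $\tau$, two systems whose free energies differ by at least $c\tau^{-3}$ and whose trace laws are within $e^{1-\tau}$.

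Put $h=\tau^{-1/2}$, $z=1-h$, and $y=1-h-3h^2$. Take $\rho=0$, so that $k=h^{-2}/(1+3h)$. A solution of Eq. (4) is

$$m_t(i,n)=y^n,\qquad M_t=1+2kyht,\qquad g_t=k_+/M_t .$$

The fluxes with $d=kz$ are admissible, and Eq. (5) gives the constant

$$kz(1-\sqrt y)^2\ge\frac{(1-h)(1+3h)}4\ge\frac{1+h}4 .$$

We use this margin as in [14]. If other weights lie between $b_1m_t$ and $b_2m_t$, with $b_2/b_1\le1+h$, then the fluxes multiplied by $b_1$ satisfy the hypotheses of Lemma 3 with $\gamma=1/4$.

Let $w=\sqrt{yz}$ and $n_0=\lceil\tau\rceil$. Define $\psi(n)=w^n\sin(\pi n/n_0)$ for $n\le n_0$, and $\psi(n)=0$ otherwise. Since $(z/y)^{n_0}\le C$, we have $\psi(n)\le Cy^n$. The rungs between $1/h$ and $2/h$ show that $\sum_n\psi(n)\ge c$.

Start from $m_0\pm\nu_0$, where $\nu_0$ equals $ch\psi$ on ladder 2, $-ch\psi$ on ladder 1, and zero at the hub. Choose $c$ so that $|\nu_0(\cdot)|\le(h/8)m_0(\cdot)$ pointwise. Until $\tau_1$, the perturbation $\nu_t$ remains antisymmetric and vanishes at the hub. On ladder 2 it dominates the subsolution $ch\,e^{-\omega t}\psi$, where

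$$\omega=k(\sqrt z-\sqrt y)^2+2kw[1-\cos(\pi/n_0)]\le C/\tau .$$

Its sum $\Sigma$ over ladder 2 at time $\tau_1$ is therefore at least $ch$.

Take $\tau-\tau_1=c_0h^2$, with $c_0$ a small constant. During this last interval, set the power on ladder 1 to 1 and leave the rates unchanged. Both sets of weights always lie between $e^{-c_0h^2}(1-h/8)m_t$ and $(1+h/8)m_t$, so Lemma 3 applies.

The total sum of $\nu_t$ is zero at $\tau_1$. Afterward, its derivative is the sum of $\nu_t$ over ladder 2. All rates are at most $h^{-2}$, so for small $c_0$,

$$\|\nu_t-\nu_{\tau_1}\|_{\ell^1}\le2\Sigma(e^{Cc_0}-1)\le\Sigma/2 .$$

The total sum of $\nu_\tau$ is thus at least $ch^3$. The two initial masses are equal and $|m_\tau|\le Ch^{-3}$, so the free energies differ by at least $ch^6=c\tau^{-3}$. Equation (6) bounds the distance between the trace laws by $e^{1-\tau}$. This completes the construction.

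Now take $n=\lceil C\tau^{3/4}\rceil$ independent copies of either system, built for duration $\tau/n$. Drive them one after another, holding the Hamiltonians and rates of the others fixed. The product system has power in $[0,1]$, and its gap is at least $1/4$ by tensorization. The two free energies differ by at least $cn^4/\tau^3>2$, and the trace laws are within $ne^{1-\tau/n}$. Apply Lemma 2 with $x=1$. ■

## IV. CONFIDENCE BOUNDS FOR SLOW DRIVING

Let $\gamma>1/4$. Decreasing $\gamma$ if necessary, write $4\gamma=1+8\eta$ with $0<\eta\le1/8$. Extend the system to all real times, with $V=0$ and the endpoint generators outside $[0,\tau]$. This needs no new data and lets us round $\tau$ up to an integer.

Put $a_t=\pi_t(V_t)=\dot F_t$, so that $\dot\pi_t=(a_t-V_t)\pi_t$. By detailed balance, densities relative to $\pi_t$ evolve according to

$$\dot u=L_tu+(V_t-a_t)u . \tag{8}$$

Let $U_{s,t}$ be the propagator of this equation. It preserves positivity and integrals, and so contracts $L^1$. All functions below are bounded, and norms refer to the canonical distribution at the relevant time.

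The time-reversed system with power $1-V$ also satisfies Assumption 1, with $1-a$ in place of $a$. Every estimate on $U$ therefore holds for it as well. Let $u_s$ be the density of $X_s$. Let $\tilde u_s^{\,t}$ be the density at time $s$ of the reversed process started in equilibrium at time $t\ge s$. Then

$$A(s,t):=\langle e^{-(W_t-W_s)}\rangle=e^{-(F_t-F_s)}B(s,t),\qquad B(s,t):=\pi_s(u_s\tilde u_s^{\,t}). \tag{9}$$

Indeed, the law of $X_{s'}$ weighted by $e^{-(W_{s'}-W_s)}$ is $e^{-(F_{s'}-F_s)}h_{s'}\pi_{s'}$, where $\dot h=Lh$ and $h_s=u_s$. Differentiation shows that $\pi_{s'}(h_{s'}\tilde u^{\,t}_{s'})$ is constant on $[s,t]$, which gives Eq. (9).

We will estimate $F_{t+1}-F_t$ by $\ln[A(s,t)/A(s,t+1)]$. The bias is small if $B(s,t+1)/B(s,t)$ is close to 1. The reversed process is used only in the analysis.

### A. Via moments

The following computation adapts [10].

*Lemma 6.* Let $1<q\le1/\eta$, and let $\phi$ be a probability density at time $s$. Suppose that

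$$\int_{s'}^t(1-a_{t'}+2\eta-4\gamma/q)\,dt'\le b\quad\text{for all }s'\in[s,t].$$

Then

$$\|U_{s,t}\phi\|_q^q\le e^{(q-1)b}\big[e^{-\eta(q-1)(t-s)}\|\phi\|_q^q+C\big].$$

*Proof.* Let $u$ solve Eq. (8), and put $\mathcal M=\pi(u^q)$. For $x,x'\ge0$, the Cauchy–Schwarz inequality gives

$$(x-x')(x^{q-1}-x'^{\,q-1})\ge\frac{4(q-1)}{q^2}(x^{q/2}-x'^{\,q/2})^2 .$$

Together with the gap, this yields

$$\begin{aligned}\dot{\mathcal M}&=q\,\pi(u^{q-1}Lu)+(q-1)\pi((V-a)u^q)\\&\le(q-1)\Big[\Big(1-a-\frac{4\gamma}q\Big)\mathcal M+\frac{4\gamma}q\,\pi(u^{q/2})^2\Big].\end{aligned}$$

If $q\le2$, then $\pi(u^{q/2})^2\le1$. If $q>2$, Hölder's inequality bounds it by $\mathcal M^{(q-2)/(q-1)}$. In both cases the last term in brackets is at most $\eta\mathcal M+C$, uniformly for $q\le1/\eta$. Gronwall's inequality completes the proof. ■

For $q_0=1+\eta$ the hypothesis always holds with $b=0$. Using $|U\phi|\le U|\phi|$, we obtain, for signed $\phi$ and some $C_0\ge1$,

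$$\|U_{s,t}\phi\|_{q_0}\le e^{-c(t-s)}\|\phi\|_{q_0}+C_0\|\phi\|_1. \tag{10}$$

In particular, $u_s$ and $\tilde u_s^{\,t}$ have $L^{q_0}$ norms at most $2C_0$.

### B. Via loss of memory

The next proof combines Nash's logarithmic estimate [15] with the two-norm argument of Hairer and Mattingly [16].

*Lemma 7.* There are $\zeta\in(0,1)$ and $c_1>0$, depending only on $\gamma$, with the following properties.

(i) If $\phi$ is a probability density with $\|\phi\|_{q_0}\le16C_0$, then $U_{s,s+1}\phi\ge\zeta$ on a set of $\pi_{s+1}$-measure at least $3/4$.

(ii) If $\pi_s(\phi)=0$, then $\|U_{s,t}\phi\|_1\le Ce^{-c_1(t-s)}\|\phi\|_{q_0}$.

*Proof.* (i) The moment bound gives a constant $\Lambda\ge1$ with $\pi_s(\min(\phi,\Lambda))\ge1/2$. Solve $\dot h=Lh$ from $h_s=\min(\phi,\Lambda)$. On $[s,s+1]$ we have

$$0\le h\le\Lambda,\qquad U\phi\ge h/e,\qquad\pi(h)\ge1/(2e),$$

the last because $\frac d{dt}\pi(h)=\pi((a-V)h)\ge-\pi(h)$. Hence $h\ge1/(4e)$ on a set of measure at least $\theta=1/(4e\Lambda)$.

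For $0<b\le1$, put $g=\ln[(\Lambda+1)/(h+b)]\ge0$ and $I=\pi(g)$. On the set just found, $g\le I_0:=\ln[4e(\Lambda+1)]$. Using $(x-x')^2/(xx')\ge(\ln x-\ln x')^2$, we get

$$\dot I\le-\mathcal E(g)+I\le-\gamma\theta(I-I_0)_+^2+I .$$

Thus $\dot I\le-\gamma\theta I^2/8$ whenever $I\ge I_1:=\max\{2I_0,8/(\gamma\theta)\}$. It follows that $I\le I_1$ at time $s+1$, for every $b$. By Markov's inequality, $h+b\ge2e^{-4I_1}$ on a set of measure at least $3/4$. Take $b=e^{-4I_1}$ and $\zeta=b/e$.

(ii) Fix a duration $t_0\ge1$ for which the exponential in Eq. (10) is at most $1/4$, and let $U$ propagate over that duration. Define

$$\|\phi\|_*=\|\phi\|_1+\frac{\zeta}{4C_0}\|\phi\|_{q_0}.$$

Suppose first that $\|\phi\|_{q_0}\le8C_0\|\phi\|_1$. Apply (i) to the normalized positive and negative parts of $\phi$. Their images are both at least $\zeta$ on a set of measure at least $1/2$. Hence $\|U\phi\|_1\le(1-\zeta/2)\|\phi\|_1$, and Eq. (10) gives $\|U\phi\|_*\le(1-\zeta/4)\|\phi\|_*$.

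Otherwise, Eq. (10) gives $\|U\phi\|_{q_0}\le\frac12\|\phi\|_{q_0}-C_0\|\phi\|_1$, and the same contraction follows from $\|U\phi\|_1\le\|\phi\|_1$. Iterating proves (ii). ■

Applying (i) to both densities in Eq. (9) gives

$$B(s,t)\ge\zeta^2/2\qquad(t\ge s+1). \tag{11}$$

### C. Choosing the window

Bounds in $L^{q_0}$ do not control the product in Eq. (9), since $q_0<2$. We gain integrability by starting the window at a time where $F$ has no appreciable upward bend. Fix $K=\lceil2/c_1\rceil$.

*Lemma 8.* Let $r=t-s\ge1$. Suppose that, for some $\bar a\in[0,1]$,

$$F_{s'}-F_s\le\bar a(s'-s)+\eta|s'-s|+4\quad\text{for }s-Kr\le s'\le t+1. \tag{12}$$

Then

$$\Big|\ln\frac{A(s,t)}{A(s,t+1)}-(F_{t+1}-F_t)\Big|\le Ce^{-cr}.$$

*Proof.* Put

$$q=\frac{4\gamma}{1-\bar a+3\eta},\qquad\tilde q=\frac{4\gamma}{\bar a+3\eta}.$$

Both lie in $(1,1/\eta]$, and

$$\frac1q+\frac1{\tilde q}=\frac{1+6\eta}{1+8\eta}=:1-\vartheta<1 .$$

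Let $\bar u=U_{s-Kr,s}1$. Equation (12) for $s'\le s$ is the hypothesis of Lemma 6 with exponent $q$ and $b=4$. Hence $\|\bar u\|_q\le C$.

For $s'\ge s$, Eq. (12) is that hypothesis for the reversed system with exponent $\tilde q$. So $D=\tilde u_s^{\,t+1}-\tilde u_s^{\,t}$ satisfies $\|D\|_{\tilde q}\le C$. Also, $|D|\le e^{r+1}$ by Eq. (8).

The function $D$ is the reverse evolution of the mean-zero function $\tilde u_t^{\,t+1}-1$, and $u_s-\bar u$ is the forward evolution of $u_{s-Kr}-1$. Lemma 7(ii) gives

$$\|D\|_1\le Ce^{-c_1r},\qquad\|u_s-\bar u\|_1\le Ce^{-2r}.$$

By Hölder's inequality,

$$|B(s,t+1)-B(s,t)|\le\|\bar u\|_q\|D\|_{\tilde q}^{1-\vartheta}\|D\|_1^{\vartheta}+e^{r+1}\|u_s-\bar u\|_1\le Ce^{-cr}.$$

Equations (9) and (11) complete the proof. ■

Such a window can be found from the data. Let $\hat A(s,t)$ be the sample mean of $e^{-(W_t-W_s)}$. Put $\sigma=\eta/(K+1)$, and fix a positive integer $r_0$. Set $\hat F_t=0$ for $t\le0$. For $t=0,\dots,\tau-1$, choose a positive integer $r$ minimizing

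$$\frac{\hat F_t-\hat F_{t-r}}r+\sigma\Big|\ln\frac r{r_0}\Big|, \tag{13}$$

and set

$$\hat F_{t+1}=\hat F_t+\ln\frac{\hat A(t-r,t)}{\hat A(t-r,t+1)}. \tag{14}$$

*Lemma 9.* Let $\gamma>1/4$, $\tau\ge1$, and $0<\epsilon\le1$. Take $r_0=\lceil C\ln(2\tau/\epsilon)\rceil$ and $N\ge(2\tau/\epsilon)^{C'}\ln(1/\delta)$, for suitable $C,C'$ depending only on $\gamma$. Then $|\hat F_\tau-\Delta F|\le\epsilon$ with probability at least $1-\delta$.

*Proof.* Every increment in Eq. (14) lies in $[0,1]$, because every work increment does. Comparing with $r=r_0$ in Eq. (13) gives

$$r_0e^{-1/\sigma}\le r\le r_1:=r_0e^{1/\sigma}.$$

There are at most $(\tau+1)(r_1+1)$ windows that can be used, and each has $A\ge e^{-r_1-1}$. By Hoeffding's inequality, $|\hat A/A-1|\le\epsilon/(8\tau)$ on all of them, except with probability at most

$$2(\tau+1)(r_1+1)\exp\Big[-\frac{N\epsilon^2e^{-2r_1-2}}{32\tau^2}\Big]\le\delta .$$

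On this event, sampling changes each increment by at most $\epsilon/(2\tau)$.

We show by induction that $|\hat F_t-F_t|\le\epsilon t/\tau$. Suppose this holds through time $t$. Let $s=t-r$ and $\bar a=(\hat F_t-\hat F_s)/r$. For every integer $1\le r'\le(K+1)r$, minimality in Eq. (13) gives

$$\begin{aligned}\hat F_{t-r'}-\hat F_s&\le\bar a(r-r')+\sigma r'|\ln(r'/r)|\\&\le\bar a(r-r')+\eta|r-r'|.\end{aligned}$$

The second step uses $r'|\ln(r'/r)|\le(K+1)|r-r'|$. The final bound also holds for $r'=0$.

Replacing $\hat F$ by $F$ costs at most 2. Passing to real times in $[s-Kr,t+1]$ costs at most 2 more. Thus Eq. (12) holds. By Lemma 8, the bias of the next increment is at most $C\exp(-cr_0e^{-1/\sigma})$, which is below $\epsilon/(2\tau)$ by the choice of $r_0$. This closes the induction. ■

## V. COMBINED BOUNDS

*Theorem 2.* Consider the systems of Assumption 1, and let $0<\delta\le1/8$. The following hold with constants depending only on $\gamma$.

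(i) If $\gamma>1/4$, $\tau\ge1$, and $0<\epsilon\le1$, then

$$N^*\le(2\tau/\epsilon)^C\ln(1/\delta).$$

(ii) If $\gamma=1/4$, $\tau\ge C$, and $0<\epsilon\le1$, then

$$N^*\ge e^{c\tau^{1/4}}.$$

(iii) If $0\le\gamma<1/4$, $\tau\ge C$, and $0<\epsilon\le1$, then

$$c\,\frac{e^\tau\ln(1/\delta)}{\epsilon^2}\le N^*\le C\,\frac{e^\tau\ln(1/\delta)}{\epsilon^2}.$$

(iv) If $0\le\gamma<1/4$, $\tau\ge C$, and $N\ge\ln(1/\delta)$, then the guaranteed half-width $\epsilon$ of any level-$(1-\delta)$ interval computed from $N$ traces satisfies

$$\epsilon\ge c\ln\Big(1+\sqrt{e^\tau\ln(1/\delta)/N}\Big).$$

The Bernstein interval attains this bound up to a constant factor.

*Proof.* Parts (i) and (ii) are Lemmas 9 and 5. Part (iii) follows from Lemmas 1 and 4.

For (iv), put $x=e^\tau\ln(1/\delta)/N\le e^\tau$. If the hypothesis of Lemma 4 fails, then $\epsilon\ge c\tau\ge c\ln(1+\sqrt x)$. Otherwise that lemma gives $\sqrt x\le C\epsilon e^{C\epsilon}\le e^{C'\epsilon}-1$, which proves the bound. Lemma 1 gives the matching upper bound. ■

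## VI. DISCUSSION

Theorem 2 determines how far the instrument-limited bounds of [2] can be sharpened in the worst case. If the instrument can deliver more than $2k_BT$ per relaxation time, only a constant factor in the width can be gained, even with the full trace. If it delivers less, the exponential cost becomes polynomial. As an illustration of scale, $\mathcal F_m=20$ pN and $t_{\rm rel}=1$ ms put the threshold near $v_m=400$ nm/s at room temperature.

The lower bound exploits the fact that a spectral gap does not force rapid return from states of very small equilibrium weight. Under fast driving, paths that start in such states can avoid the hub for nearly the whole pull and still carry a fixed share of the average in Eq. (1). All information separating our two systems lies in those paths.

The results have several limitations. The hard systems have a large internal state space, and a specified model, such as a bead in a harmonic trap, may be much easier. The lower bounds concern one fixed forward ramp, without reverse pulls, pauses, or feedback. The estimator needs time-resolved work and a valid bound on the gap throughout the protocol. We have not optimized its polynomial exponent, which our proof makes very large near the threshold.

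Two questions remain open here: the exact growth of $N^*$ at $\gamma=1/4$, and the location of the threshold for one-dimensional Langevin dynamics with constant friction.

---

[1] C. Jarzynski, Nonequilibrium equality for free energy differences, *Phys. Rev. Lett.* **78**, 2690 (1997).

[2] S. Rajaganapathy, C. Hua, and M. Salapaka, Quantifying errors in the Jarzynski estimator (2026), DOI: 10.1103/mkch-jb15.

[3] J. Gore, F. Ritort, and C. Bustamante, Bias and error in estimates of equilibrium free-energy differences from nonequilibrium measurements, *Proc. Natl. Acad. Sci. USA* **100**, 12564 (2003).

[4] C. Jarzynski, Rare events and the convergence of exponentially averaged work values, *Phys. Rev. E* **73**, 046105 (2006).

[5] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* **28**, 1099 (2018).

[6] A. Block and A. Shetty, Partition function estimation under bounded $f$-divergence, arXiv:2602.23535.

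[7] W. Guo, M. Tao, and Y. Chen, Complexity analysis of normalizing constant estimation: From Jarzynski equality to annealed importance sampling and beyond, arXiv:2502.04575.

[8] R. Bebon and A. Godec, Thermodynamic concentration inequalities: Controlling uncertainty in finite-time and small-sample thermodynamic inference, arXiv:2609.04162.

[9] Y. Hu and S. Wager, Off-policy evaluation in partially observed Markov decision processes under sequential ignorability, arXiv:2110.12343.

[10] A. Eberle and C. Marinelli, $L^p$ estimates for Feynman-Kac propagators with time-dependent reference measures, arXiv:0905.4411.

[11] L. Saloff-Coste and J. Zúñiga, Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities, arXiv:1104.1560.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009), Sec. 2.4.

[13] W. van Saarloos, Front propagation into unstable states, *Phys. Rep.* **386**, 29 (2003).

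[14] R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, *J. Stat. Phys.* **46**, 1159 (1987).

[15] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Am. J. Math.* **80**, 931 (1958).

[16] M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in *Seminar on Stochastic Analysis, Random Fields and Applications VI* (Birkhäuser, Basel, 2011), pp. 109–117.
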